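# PROPHET INEQUALITIES FOR THE SEQUENTIAL SELECTION OF D-OPTIMAL DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent random vectors of $\mathbb R^p$, with known distributions and finite second moments, are presented one at a time. At most $n\ge p$ of them can be stored, decisions are final, and the gain is the determinant of the resulting information matrix. We show that the optimal policy obtains at least $e^{-p}$ times the expected gain of a prophet who sees the whole sequence. Comparing every vector with one fixed ellipsoid comes arbitrarily close to this guarantee. When $n\to\infty$, the best ratio that can be guaranteed for all lengths and all (not necessarily identical) distributions tends to $\min_{1\le j\le p}(j/p)^j$. The corresponding D-efficiency tends to $e^{-1/e}\approx0.692$ for large $p$. For all $n\ge p\ge2$, our bound is optimal within a factor 3 among policies with a fixed acceptance region. When the distributions are unknown, one training sequence suffices to approach the limiting ratio with high probability, up to an arbitrarily small ridge term, if $n$ is large compared with $p^3\log N$, where $N$ is the length of the sequence.

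## 1. INTRODUCTION AND PROBLEM STATEMENT

Suppose that $N$ experiments are proposed in succession for the estimation of a $p$-dimensional parameter $\theta$, and that only $n\ge p$ can be performed. Experiment $k$ carries the Fisher information $x_kx_k^T$. In a regression model, $x_k$ is the gradient of the response at a nominal value of $\theta$. Once $x_k$ has been seen, the experiment is either stored for good or lost. A set $S$ of stored experiments yields the gain

$$\det M(S),\qquad M(S)=\sum_{k\in S}x_kx_k^T. \tag{1}$$

The $x_k$'s are independent, but need not have the same distribution. Except in Section 4, their distributions are known and $E\|x_k\|^2<\infty$.

Pronzato [12] solves the i.i.d. case with $p=1$, where information is additive. He leaves open the criterion (1), and the size of the loss incurred when the distribution has to be estimated.

Let $\tilde D$ be the expected gain of the optimal policy, and let $D^*=E\max_{|S|\le n}\det M(S)$ be that of a prophet. The cost of deciding on-line is measured by

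$$\Gamma(n,p)=\inf \tilde D/D^*,$$

where the infimum is over all $N$ and all distributions with $D^*>0$. The quantity $\Gamma^{1/p}$ is on the usual scale of D-efficiency. With $\rho_p=\min_{1\le j\le p}(j/p)^j$, we shall prove

$$e^{-p}\le\Gamma(n,p)\le\rho_p,\qquad \lim_{n\to\infty}\Gamma(n,p)=\rho_p. \tag{2}$$

An efficiency of $1/e$ is thus always attainable. On the other hand, $\rho_1=1$, $\rho_2=1/2$, $\rho_3=1/3$ and $\rho_p^{1/p}\to e^{-1/e}$. A large capacity therefore removes the prophet's advantage only when $p=1$.

For $p=1$, it is known that $\Gamma(1,1)=1/2$ [10] and $\Gamma(n,1)\to1$ [9]. For $p>1$, the rules in [13, 14] converge to an optimal bounded design when the items are i.i.d. with a fixed regular distribution and $n/N$ is fixed. The submodular prophet inequality of [15] applies to $\log\det(I+M)$, but it loses a constant factor on the logarithm and so does not bound the efficiency. The on-line problems in [2, 6] concern fractional allocations. The constant $e^{-p}$ equals the guarantee of the polynomial-time algorithms of [11, 17], which see all the vectors in advance.

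Policies are described in Section 2 and compared with the prophet in Section 3. Section 4 deals with unknown distributions.

## 2. DECISION POLICIES

We write $m=n-p$, and $Q(\mu)=e^{-\mu}\sum_{i=0}^m\mu^i/i!$ for the probability that a Poisson variable of mean $\mu$ is at most $m$. For a matrix $C\succ0$, put

$$t_C(x)=x^TC^{-1}x,\qquad Z_C(x)=[1-1/t_C(x)]^+\,xx^T,$$

with $Z_C(0)=0$. The matrix $Z_C(x)$ is the information in excess of the ellipsoid $\{t_C\le1\}$.

### 2.1. Fixed regions

A *fixed-region* policy is given by a function $a:\mathbb R^p\to[0,1]$. Item $k$ is *called* with probability $a(x_k)$, independently of the other items. Called items are stored until the capacity is exhausted.

The policy is *ellipsoidal* if $a$ is a non-decreasing function of $t_C$ for some $C$. We denote by $\hat D$ the supremum of the expected gains of ellipsoidal policies.

### 2.2. Closed-loop optimal decisions

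With $i<n$ items and information $M$ already stored, the optimal expected gain before $x_k$ is seen satisfies

$$\tilde c(k,i,M)=E\max\{\tilde c(k+1,i,M),\ \tilde c(k+1,i+1,M+x_kx_k^T)\},$$

with $\tilde c=\det M$ when $i=n$ or $k=N+1$. Then $\tilde D=\tilde c(1,0,0)\ge\hat D$. We shall not need to solve this recurrence.

### 2.3. Decisions in hindsight

For $W\succeq0$, the Cauchy–Binet formula gives

$$\det\Big(W+\sum_{k\in S}z_kx_kx_k^T\Big)=\sum_{T\subset S,\ |T|\le p}\Big(\prod_{k\in T}z_k\Big)G(T)\det(W|T^\perp). \tag{3}$$

Here $G(T)$ is the Gram determinant of $(x_k)_{k\in T}$, and $W|T^\perp$ is the compression of $W$ to the orthogonal complement of these vectors. Empty determinants equal 1. Define

$$\kappa_0=1,\qquad\kappa_j(\mu)=\Big[\frac{p(m+j)}{j\mu}\Big]^j,\qquad\kappa(\mu)=\max_{0\le j\le p}\kappa_j(\mu).$$

Since $m+j\le n$,

$$\kappa(\mu)\le(n/\mu)^p/\rho_p\quad\text{for }\mu\le n. \tag{4}$$

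The following bound is a matrix form of the threshold-plus-excess argument of Samuel-Cahn [16].

**Lemma 1** *For all $C\succ0$, $\mu>0$ and $|S|\le n$,*

$$\det M(S)\le\kappa(\mu)\det\Big[\frac\mu pC+\sum_{k=1}^NZ_C(x_k)\Big].$$

*Proof.* By a linear change of variables we may take $C=I$. Then $M(S)=W+\sum_{k\in S}Z_I(x_k)$, with $W=\sum_{k\in S}x_kx_k^T/\max(1,\|x_k\|^2)$. Expand both determinants by (3), and consider a term with $T\subset S$, $|T|=p-j$ and $G(T)>0$.

The vectors of $T$ do not contribute to $W|T^\perp$, whose trace is therefore at most $n-|T|=m+j$. Hence $\det(W|T^\perp)\le[(m+j)/j]^j=\kappa_j(\mu)(\mu/p)^j$. The corresponding factor on the right is $(\mu/p)^j$. Terms with $j=0$ coincide, and the other terms on the right are non-negative. ∎

## 3. PERFORMANCE CHARACTERISTICS

### 3.1. Fixed ellipsoid

**Theorem 1** *For any $n\ge p$ and any independent square-integrable $x_1,\dots,x_N$,*

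$$\hat D\ge\gamma(n,p)D^*,\qquad\text{where}\quad\gamma(n,p)=\sup_{\mu>0}\frac{Q(\mu)}{\kappa(\mu)}.$$

The proof replaces the part of each called item that lies within the ellipsoid by a Poisson stream, and leaves its excess unchanged. Poisson streams are known to be extremal in the scalar problem [5]. Comparing a stable polynomial with an exponential, one variable at a time, is an idea of Gurvits [8]. The difficulty here is that a capacity constraint does not in general preserve stability, see [4]. We first show that the inequality we need survives.

Fix $\varepsilon>0$. For a symmetric matrix $W$ and a scalar $u$, let

$$F(W,u)=\det(W)\sum_{i=0}^mu^i/i!\,.$$

Write $\partial_H$ for the derivative in $W$ along $H$. A *direction* is an operator $\ell=q\partial_u+\partial_H$ with $q\ge0$ and $H\succeq0$. An operator $P$ is *admissible* if it is a finite product of factors $c+\ell$, with $c>0$, and of shifts $\exp(\ell)$. For any operator $P$, put $\lambda(P)=(PF)(\varepsilon I,0)$.

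By (3), $\lambda$ is non-negative on every product of directions. In particular, $\lambda(P)>0$ when $P$ is admissible.

**Lemma 2** *For any admissible $P$ and any directions $\ell,\ell'$,*

$$\lambda(P)\,\lambda(P\ell\ell')\le\lambda(P\ell)\,\lambda(P\ell'). \tag{5}$$

*Proof.* Since $\exp(\ell)=\lim_r(1+\ell/r)^r$ on polynomials, we may assume that $P$ contains no shift. The difference between the two sides of (5) is unchanged if $\ell,\ell'$ are replaced by $1+\ell$, $1+\ell'$.

Substitute a complex variable $w$ for $\partial_u$ in $P$, and apply the result to $\det W$. This gives a polynomial $g(W,w)$. Put $f(w)=g(\varepsilon I,w)$. Then $\lambda(P)=[f]$, where $[\cdot]$ denotes the sum of the coefficients of degree at most $m$. Define $f_1,f_2,f_{12}$ in the same way from $P(1+\ell)$, $P(1+\ell')$ and $P(1+\ell)(1+\ell')$. These four polynomials have non-negative coefficients and positive constant terms. We must show that $[f][f_{12}]\le[f_1][f_2]$.

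*(a) Zeros.* Let $\Omega=\{(W,w):\operatorname{Im}W\succ0,\ \operatorname{Im}w<0\}$. The determinant has no zero in $\Omega$. Suppose that a polynomial $g$ has none. At a point of $\Omega$, all zeros of $\tau\mapsto g(W+\tau H,w)$ have negative imaginary part. Thus $\operatorname{Im}(\partial_Hg/g)\le0$, with equality only if $\partial_Hg=0$ there. Consequently

$$c+qw+\partial_Hg/g$$

has non-positive imaginary part, and is real only when it equals $c$. It does not vanish, so each factor $c+\ell$ preserves the absence of zeros in $\Omega$.

Let $W\to\varepsilon I$. By Hurwitz's theorem, the zeros of $f$ are real, hence negative. Denote the distinct ones by $-r_a$, $a=1,2,\dots$

The real rational functions $f_1/f$, $f_2/f$ and $f_{12}/f_1$ have non-positive imaginary part in the lower half-plane. Such a function is the sum of an affine function with non-negative slope and of simple real poles with negative residues. With

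$$\psi_0=1,\qquad\psi_\infty=w,\qquad\psi_a=w/(w+r_a),$$

we can therefore write $f_1/f=\sum_a\beta_a\psi_a$ and $f_2/f=\sum_a\beta'_a\psi_a$, the sums including the indices $0$ and $\infty$. All coefficients are non-negative. For $\beta_0$ and $\beta'_0$, this follows by taking $w=0$.

*(b) Expansion of $f_{12}$.* Let $H,H'$ be the matrices in $\ell,\ell'$. Then

$$\Delta:=f_1f_2-ff_{12}=(\partial_Hg\,\partial_{H'}g-g\,\partial_H\partial_{H'}g)(\varepsilon I,w).$$

Take $w$ real with $f(w)\ne0$. By continuity from $\Omega$, the real rational function $\tau\mapsto(\partial_Hg/g)(\varepsilon I+\tau H',w)$ has non-positive imaginary part for small $\tau$ in the upper half-plane. Its derivative at 0, which equals $-\Delta/f^2$, is thus non-positive. Hence $\Delta\ge0$ on $\mathbb R$, and $\Delta=|s|^2$ there for some complex polynomial $s$.

The function $\Delta/f^2=(f_1/f)(f_2/f-f_{12}/f_1)$ has poles of order at most two and is $O(w^2)$ at infinity. So $s/f$ has only simple poles and is $O(w)$, which gives $s/f=\sum_a\sigma_a\psi_a$ with complex $\sigma_a$. It follows that

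$$\frac{f_{12}}f=\sum_{a,b}c_{ab}\psi_a\psi_b,\qquad c_{ab}=\tfrac12(\beta_a\beta'_b+\beta_b\beta'_a)-\operatorname{Re}(\sigma_a\bar\sigma_b).$$

Taking $w=0$ and $w\to\infty$ shows that $c_{00}\ge0$ and $c_{\infty\infty}\ge0$. For the other indices, $r_a^2c_{aa}$ is the product of the residues of $f_{12}/f_1$ and $f_1/f$ at $-r_a$. It is non-negative, and it vanishes if $-r_a$ is a simple zero of $f$.

Thus $|\sigma_a|^2\le\beta_a\beta'_a$ for every $a$, and all the $c_{ab}$ are non-negative by the arithmetic–geometric mean inequality. Moreover, $f\psi_a\psi_b$ is a polynomial whenever $c_{ab}\ne0$.

*(c) Truncation.* For such a pair $(a,b)$ we claim that

$$[f]\,[f\psi_a\psi_b]\le[f\psi_a]\,[f\psi_b]. \tag{6}$$

This is an equality if $a$ or $b$ is 0. Otherwise, put $\pi_a=w/\psi_a$, write $f=\pi_a\pi_b\tilde f$, and let $d_i=[w^i\tilde f]$. The right side of (6) minus the left side equals $\pi_a(0)\pi_b(0)(d_1^2-d_0d_2)$. The polynomial $\tilde f$ has only negative zeros, so its coefficients are positive and log-concave. Their partial sums are then log-concave too, and $d_1^2\ge d_0d_2$.

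Multiplying (6) by $c_{ab}$ and summing gives $[f][f_{12}]\le[f_1][f_2]-|[s]|^2$. ∎

**Lemma 3** *Let $P$ be admissible, $0\le q<1$, $O\succeq0$, $H\succeq0$ and $\ell=q\partial_u+\partial_O$. Put*

$$U=1-q+\ell+\partial_H,\qquad y=\frac{\lambda(P)}{\lambda(PU)},\qquad R=e^{-yq}\exp(y\ell)(1+\partial_H).$$

*Then $0<y\le1/(1-q)$ and $\lambda(PR)\le\lambda(PU)$.*

*Proof.* Let $b=\lambda(P\ell)/\lambda(P)$ and $b'=\lambda(P\partial_H)/\lambda(P)$. Then $1/y=1-q+b+b'$, which gives the bounds on $y$.

By Lemma 2, the ratio $\lambda(Pe^{\tau\ell}\ell')/\lambda(Pe^{\tau\ell})$ is non-increasing in $\tau\ge0$ for every direction $\ell'$. Using this with $\ell'=\ell$ and with $\ell'=\partial_H$, we get

$$\lambda(PR)\le\lambda(P)(1+b')e^{y(b-q)}.$$

With $z=y(1+b')$, the right side is $\lambda(PU)\,ze^{1-z}\le\lambda(PU)$. ∎

*Proof of Theorem 1.* Fix $\mu>0$ and $0<\eta<1$, and let

$$\varphi(t)=\min\{1,(t-1)^+/\eta\}. \tag{7}$$

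For $C\succ0$, consider the policy $a(x)=(1-\eta)\varphi[t_C(x)]$. Put

$$q_k=E\,a(x_k),\qquad O_k=E\Big\{a(x_k)\frac{x_kx_k^T}{t_C(x_k)}\Big\},\qquad H_k=E\{a(x_k)Z_C(x_k)\}.$$

These depend continuously on $C$. Since $a$ vanishes where $t_C\le1$,

$$O_k+H_k=E\{a(x_k)x_kx_k^T\},\qquad\operatorname{tr}(C^{-1}O_k)=q_k\le1-\eta.$$

Let $U_k=1-q_k+q_k\partial_u+\partial_{O_k}+\partial_{H_k}$, and let $A$ be the set of called items. By independence and (3),

$$\begin{aligned}\lambda(U_1\cdots U_N)&=E\,\lambda\Big(\prod_{k\in A}(\partial_u+\partial_{x_kx_k^T})\Big)\\&=E\sum_{T\subset A,\ |T|\le p}\mathbf 1\{|A\setminus T|\le m\}\,\varepsilon^{p-|T|}G(T)\\&\le E\big\{\mathbf 1\{|A|\le n\}\det M(A)\big\}+O(\varepsilon).\end{aligned}\tag{8}$$

The error term is at most $\sum_{|T|<p}\varepsilon^{p-|T|}E\,G(T)$, whatever $C$ may be. When $|A|\le n$, every called item is stored. The last expectation in (8) is thus at most $\hat D$.

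Apply Lemma 3 successively for $k=1,\dots,N$, with $P=R_1\cdots R_{k-1}U_{k+1}\cdots U_N$ and $U=U_k$. This defines operators $R_k$ and numbers $y_k\in(0,1/\eta]$, continuous in $C$. Put $\mu'=\sum_ky_kq_k$. The determinant is affine along rank-one matrices, so independence gives

$$\lambda(U_1\cdots U_N)\ge\lambda(R_1\cdots R_N)=Q(\mu')\,E\det\Big[\varepsilon I+\sum_ky_kO_k+\sum_ka(x_k)Z_C(x_k)\Big]. \tag{9}$$

We now choose $C$. The continuous map $C\mapsto(p/\mu)(\varepsilon I+\sum_ky_kO_k)$ sends the compact convex set

$$\Big\{C:\ \varepsilon I\preceq\frac\mu pC\preceq\varepsilon I+\frac1\eta\sum_kE\,x_kx_k^T\Big\}$$

into itself. Brouwer's theorem provides a solution of

$$\frac\mu pC=\varepsilon I+\sum_ky_kO_k. \tag{10}$$

Multiplying by $C^{-1}$ and taking traces gives $\mu'\le\mu$, so $Q(\mu')\ge Q(\mu)$.

With $C'=(1+\eta)C$, we have $C\succeq(1-\eta)C'$ and $a(x)Z_C(x)\succeq(1-\eta)Z_{C'}(x)$. Combining (8), (9), (10) and Lemma 1 for $C'$, we obtain

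$$\hat D+O(\varepsilon)\ge(1-\eta)^p\frac{Q(\mu)}{\kappa(\mu)}D^*.$$

Let $\varepsilon$ and $\eta$ tend to 0. ∎

Only the outcomes in which every called item is stored were counted. The guarantee of the policy constructed therefore holds for any order of presentation, even one that depends on the values of the items.

**Corollary 1** *For all $n\ge p$,*

$$\gamma(n,p)\ge e^{-p}\qquad\text{and}\qquad\gamma(n,p)\ge\tfrac12(1-p/n)^p\rho_p.$$

*For fixed $p$, $\liminf_{n\to\infty}\gamma(n,p)\ge\rho_p$.*

*Proof.* The second inequality is trivial if $m=0$. Otherwise take $\mu=m$, and use (4) and $Q(m)\ge1/2$ [18]. For the limit take $\mu=n-n^{2/3}$, for which $Q(\mu)\to1$.

For the first inequality take $\mu=n$, and put $\phi(x)=x+\log Q(m+x)$. Since $\kappa_0=\kappa_p(n)$, it is enough to show that, for $1\le j\le p$,

$$\phi(p)\ge\log\kappa_j(n)=\int_j^p\frac jx\,\frac m{m+x}\,dx. \tag{11}$$

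Both sides vanish if $m=0$, so let $m\ge1$. Let $K$ be a Poisson variable of mean $m+x$, conditioned on $K\le m$, and let $Y=m-K$. The ratios of successive Poisson probabilities, together with $Y^2\ge Y$, give

$$(m+x)EY=E\{(Y+1)(m-Y)\}\le m+(m-2)EY.$$

Hence $EY\le m/(x+2)$, and

$$\phi'(x)=\frac{EK}{m+x}\ge\frac{x+1}{x+2}\,\frac m{m+x}.$$

The function $j/x-(x+1)/(x+2)$ is convex and decreasing. It equals $1/(j+2)$ at $x=j$ and is negative at $x=j+j/(j+1)$. The integral of its positive part over $[j,\infty)$ is thus at most $j/[2(j+1)(j+2)]\le1/12$. Since $\phi(j)\ge\phi(1)$, inequality (11) follows if $\phi(1)\ge1/12$.

The probability that a Poisson variable of mean $m+1$ is at most $m$ increases with $m$. Indeed, its increment is $\pi(m+1)-\int_{m+1}^{m+2}\pi(\mu)\,d\mu$, where $\pi(\mu)=e^{-\mu}\mu^{m+1}/(m+1)!$ is largest at $\mu=m+1$. The case $m=1$ gives $\phi(1)\ge\log3-1>1/12$. ∎

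### 3.2. Optimal decisions

For a large capacity, closed-loop decisions cannot improve on this guarantee.

**Theorem 2** *For all $n\ge p$, we have $\gamma(n,p)\le\Gamma(n,p)\le\rho_p$. Hence (2) holds, and*

$$\Gamma(n,p)^{1/p}\to e^{-1/e}\quad\text{when }p\to\infty\text{ and }n/p\to\infty.$$

*Moreover, $\Gamma(p,p)\le2^{-p}$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, fix $1\le j<p$. Present $N_0$ vectors uniformly distributed on the unit sphere, followed by $p-j$ *long* vectors uniformly distributed on the sphere of radius $h$.

Let $V$ be the orthogonal complement of the long vectors, and $h^{2(p-j)}G_0$ their Gram determinant. The subspace $V$ is uniformly distributed, and is independent of $G_0$ and of the first $N_0$ decisions.

Suppose that $r$ unit vectors are stored, with information matrix $W$. By (3), the gain divided by $h^{2(p-j)}$ is at most

$$\mathbf 1\{r\le m+j\}\,G_0\det(W|V)+O(h^{-2}), \tag{12}$$

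uniformly over policies. The mean of $\det(W|V)$ over $V$ is the $j$th elementary symmetric function of the eigenvalues of $W$, divided by $\binom pj$. By Maclaurin's inequality, it is at most $(r/p)^j$. The normalized expected gain is thus at most $[(m+j)/p]^jEG_0+O(h^{-2})$.

The prophet knows $V$. This space contains $m+j$ unit vectors with information matrix $[(m+j)/j]I_V$, that is, a unit-norm tight frame [7]. As $N_0\to\infty$, he can approximate them arbitrarily well, and he also stores all the long vectors. His normalized expected gain is then at least $[(m+j)/j]^jEG_0-o(1)$. Therefore $\Gamma(n,p)\le(j/p)^j$, which is also trivially true for $j=p$. The limits follow from Corollary 1.

For $n=p$, present the basis vectors $\mathbf e_1,\dots,\mathbf e_p$. Then, for each $i$, present a vector equal to $h\mathbf e_i$ with probability $h^{-2}$, and to 0 otherwise. A non-zero gain requires exactly one vector on each axis. Whichever of the first $p$ items are stored, the expected gain is at most 1, whereas $D^*=(2-h^{-2})^p$. ∎

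**Example:**

A loss persists in the setting of [12], with i.i.d. items, when $n/N$ is fixed. Take $p=2$ and $N=2n$. Each item equals $h\mathbf e_1$ or $h\mathbf e_2$ with probability $1/(4h^2)$ each. Otherwise it equals $\mathbf e_1$ or $\mathbf e_2$, with equal probabilities.

If $r_i$ short and $s_i$ long vectors are stored on axis $i$, the gain is $(r_1+h^2s_1)(r_2+h^2s_2)$. Both $E\,r_1r_2$ and $h^4E\,s_1s_2$ are at most $n^2/4$.

Suppose that $r$ short vectors have been stored before step $k$. If item $k$ is long, the expected number of short vectors added later on the other axis is at most $\min\{n-r,(N-k)/2\}$. Summing over the two axes, step $k$ contributes to $h^2E\{s_1r_2+s_2r_1\}$ at most

$$\tfrac14E\big[r+2\min\{n-r,(N-k)/2\}\big]\le\tfrac14\big[n+(N-k)/2\big].$$

Summing over $k$ gives at most $3n^2/4$, so $\tilde D\le5n^2/4$.

Let $h\to\infty$, and then $n\to\infty$. The outcomes with zero, one and two long vectors contribute asymptotically $n^2/4$, $n^2$ and $n^2/4$ to $D^*$. The limiting ratio is at most $5/6$. Hence, for the expected determinant, no policy is asymptotically as good as the prophet uniformly over i.i.d. distributions. ◇

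### 3.3. Best fixed region

The constant of Theorem 1 has the right order at every capacity, not only in the limit.

**Theorem 3** *Let $n\ge p\ge2$. Even when $a$ is chosen from the distributions, fixed-region policies cannot guarantee a fraction of $D^*$ larger than $3\gamma(n,p)$.*

*Proof.* Use the spherical sequence of Theorem 2, with $1\le j<p$. The number $K$ of called unit vectors is binomial, with parameters $N_0$ and $q$, say. The long vectors can all be stored only if $K\le m+j$.

Given $K$, the called unit vectors are i.i.d., with a second-moment matrix $\Sigma$ of trace 1. Thus

$$E\{\det(W|V)\mid K,V\}=K(K-1)\cdots(K-j+1)\det(\Sigma|V).$$

By (12) and Maclaurin's inequality, the normalized expected gain is at most

$$(N_0q/p)^j\Pr\{\mathrm{Bin}(N_0-j,q)\le m\}\,EG_0+O(h^{-2}).$$

Maximize over $q$, and let $h$ and $N_0$ tend to infinity. The ratio to $D^*$ is in the limit at most $B_j=\max_\mu Q(\mu)/\kappa_j(\mu)$. It remains to find $j<p$ with $B_j\le3\gamma$.

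The function

$$\chi(\mu)=-\frac{Q'(\mu)}{Q(\mu)}=\Big[\sum_{i=0}^m\frac{m!}{(m-i)!\,\mu^i}\Big]^{-1}$$

is non-decreasing, and $1-m/\mu\le\chi\le1$. So $\mu^jQ(\mu)$ increases up to the point $\mu_j$ defined by $\mu_j\chi(\mu_j)=j$, and then decreases. These properties give

$$j\le\mu_j\le m+j,\qquad\mu_j\le\mu_{j+1}\le2\mu_j.$$

Also $\mu_1\ge(m+1)/2$, because at $\mu=(m+1)/2$ more than $\mu$ terms of the sum are at least 1.

Write $\kappa_{j+1}/\kappa_j=\theta_j/\mu$. The sequence $\theta_j$ is non-increasing, since $j\log[p(m+j)/j]$ is concave in $j$. Note that $\theta_0=p(m+1)\ge\mu_1$ and $\theta_{p-1}\le n$.

Suppose first that $\theta_j\le\mu_{j+1}$ for some $1\le j<p$, and take the least such $j$. The point $\mu=\max(\mu_j,\theta_j)$ lies in $[\theta_j,\theta_{j-1}]$, so $\kappa(\mu)=\kappa_j(\mu)$. It also lies in $[\mu_j,\mu_{j+1}]$, where $\mu^{j+1}Q(\mu)$ increases. Hence $\gamma\ge B_j\mu_j/\mu\ge B_j/2$.

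Otherwise $\mu_{p-1}<\theta_{p-1}$, so $\kappa=\kappa_p$ at $\mu_{p-1}$. Then $\gamma\ge B_{p-1}\mu_{p-1}/\theta_{p-1}\ge B_{p-1}/3$, because $n=(p-1)+(m+1)\le3\mu_{p-1}$. ∎

## 4. ESTIMATION OF THE ELLIPSOID

Suppose now that the distributions are unknown, but that one independent copy $x'_1,\dots,x'_N$ of the sequence is available. In the spirit of the forced certainty equivalence of [12], we use an empirical version of (10) with unit weights.

Fix $\varepsilon>0$ and $0<\eta<1/6$. Put $\mu=n/(1+\eta)^3$, take $\varphi$ as in (7), and let $C$ solve

$$\frac\mu pC=\varepsilon I+\sum_{k=1}^N\varphi[t_C(x'_k)]\,\frac{x'_kx_k'^T}{t_C(x'_k)}. \tag{13}$$

A solution exists by Brouwer's theorem, as before. This is a regularized scatter equation of the type introduced by Tyler [20]. The policy is $a(x)=\varphi[t_C(x)]$.

**Theorem 4** *Let the $x_k$'s be independent, with no condition on moments. Let $0<\delta<1$, and assume that*

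$$n\ge7pL/\eta^2,\qquad L=p(p+1)\log(2N+1)+\log[(p+3)/\delta].$$

*Then, with probability at least $1-\delta$, the stored set $S$ satisfies*

$$\det[\varepsilon I+M(S)]\ge(1-6\eta)^p\rho_p\max_{|S'|\le n}\det M(S').$$

The condition on $n$ does not involve $\varepsilon$, which can be arbitrarily small.

*Proof.* Consider the sets $\{x:x^TA_1x>1,\ x^TA_2x>0\}$, with $A_1,A_2$ symmetric. Each inequality defines a class of Vapnik–Chervonenkis dimension at most $p(p+1)/2$. By Sauer's lemma, these sets have at most $(2N+1)^{p(p+1)}$ traces on the $2N$ vectors.

Condition on the unordered pairs $\{x_k,x'_k\}$, and apply Hoeffding's inequality to their independent orientations. With probability at least $1-2\delta/(p+3)$, the indicator $f$ of every such set satisfies

$$|X-X'|\le\sqrt{2L(X+X')},\qquad X=\sum_kf(x_k),\quad X'=\sum_kf(x'_k). \tag{14}$$

By Jensen's inequality, (14) extends to mixtures of these indicators. The mixtures include $\varphi[t_C(x)]$. Since $(v^Tx)^2\le t_C(x)\,v^TCv$, they also include

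$$f_v(x)=\varphi[t_C(x)]\,\frac{(v^Tx)^2}{t_C(x)\,v^TCv},\qquad v\ne0.$$

The assumption on $n$ implies $\mu\ge4pL/\eta^2$. For $f=\varphi(t_C)$, equation (13) gives $X'\le\mu$. Hence $\sqrt X\le\sqrt\mu+\sqrt{2L}\le(1+\eta)\sqrt\mu$. For $f_v$, it gives $X'\le\mu/p$. Hence $X\ge X'-2\sqrt{L\mu/p}\ge X'-\eta\mu/p$. We have obtained

$$\sum_ka(x_k)\le(1+\eta)^2\mu,\qquad\varepsilon I+\sum_ka(x_k)\frac{x_kx_k^T}{t_C(x_k)}\succeq(1-\eta)\frac\mu pC.$$

Now condition on both sequences. The calls are independent. By Chernoff's bound, more than $n=(1+\eta)^3\mu$ items are called with probability at most $e^{-\eta^2\mu/3}\le e^{-L}$.

We also use the matrix Chernoff bound [19]. If independent $p\times p$ matrices between $0$ and $I$ have an expected sum $\succeq\nu I$, then their sum is $\succeq(1-\eta)\nu I$ except with probability at most $pe^{-\eta^2\nu/2}$. Apply it, in coordinates where $C=I$, to the terms $x_kx_k^T/t_C(x_k)$ of the called items and to the ridge term, split into small deterministic pieces. With $\nu=(1-\eta)\mu/p$, the failure probability is at most $pe^{-L}$.

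The three failure probabilities add up to at most $\delta$. Outside these events, every called item is stored, including every item with $t_C>1+\eta$. With $C'=(1+\eta)C$, this gives

$$\varepsilon I+M(S)\succeq(1-\eta)^2\frac\mu pC+\sum_kZ_{C'}(x_k)\succeq(1-6\eta)\Big[\frac npC'+\sum_kZ_{C'}(x_k)\Big].$$

Lemma 1 and (4), with $n$ in place of $\mu$, complete the proof. ∎

For small $\eta$ and $\delta$, the constant $\rho_p$ cannot be raised, even with known distributions. To see this, take the spherical sequence of Theorem 2 with $p\ge2$ fixed, the minimizing $j$, and $N_0=n^2$. With probability tending to 1, every cap of a fixed radius contains $n$ items. The prophet thus attains $\det(W|V)=(1-o(1))(n/j)^j$. For large $h$ and small $\varepsilon$, (12) shows that the ratio of the realized gains, truncated at 1, has expectation at most $\rho_p+o(1)$ for every policy.

## 5. FURTHER DEVELOPMENTS AND CONCLUSIONS

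For independent items with rank-one information, on-line selection costs at most a factor $e$ in D-efficiency. The exact worst-case cost has been determined in the limit of large capacity. In that limit, a fixed ellipsoid has the same guarantee as dynamic programming. Under the condition of Theorem 4, the ellipsoid can be estimated from one training sequence.

The exact value of $\Gamma(n,p)$ for finite $n$ is not settled here. In particular, we have only $e^{-p}\le\Gamma(p,p)\le2^{-p}$. There is some support for $2^{-p}$. When the items have deterministic directions forming a unimodular system, the gain is a product of weights over a matroid basis. The algorithm of [1], whose output is distributed as an independent fair thinning of an optimal basis, then attains $2^{-p}$. By Theorem 3, a fixed region cannot do so in general.

The limiting constant for i.i.d. items is also unknown, although the Example shows that it is below 1 for $p=2$. Finally, the ellipsoids are obtained from a fixed-point theorem, and no bound on the cost of computing them is claimed.
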